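# A Proof Without Stopping Times of Bounded Revenue Loss for Re-Solving in Nondegenerate Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network revenue management model of Jasin and Kumar (2012), which has Poisson arrivals, customer choice, and bounded resource consumption. When the initial deterministic linear program is nondegenerate, they bound the revenue loss of probabilistic allocation under any predetermined re-solving schedule. They deduce that mid-point re-solving and sufficiently frequent periodic re-solving lose only a constant. We give a short proof of these results. It estimates the revenue rate at one fixed time, and needs no stopping time, maximal inequality, auxiliary policy, or distinction between binding and nonbinding resources. The periodic and mid-point theorems are obtained as originally stated. The bound for general schedules is obtained with an instance-dependent constant in its exponent. The published statement omits this constant, and we show by example that it is false without it.

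*Key words:* revenue management; customer choice; re-solving; bounded revenue loss

## 1. Introduction

We consider a seller who holds fixed stocks of several resources and meets randomly arriving customers over a finite horizon. The seller decides what to offer each customer, and the customer's choice determines the revenue earned and the resources consumed. A standard heuristic replaces the random quantities by their means, solves the resulting deterministic linear program (DLP), and reads the solution as a set of offer probabilities. When the DLP is re-solved at predetermined times, the heuristic is called probabilistic allocation control (PAC). The question is how much revenue PAC loses when demand and capacity are both scaled by a large factor $k$.

Without re-solving, the loss can be of order $\sqrt{k}$. In a model without customer choice, Reiman and Wang [8] reduced it to $o(\sqrt{k})$ by re-solving once at a random time. Jasin and Kumar [6] studied arbitrary predetermined schedules under customer choice, assuming a nondegenerate initial DLP. From a general bound (their Theorem 5.3) they derived two schedules for which

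$$V^k_{\mathrm{DLP}}-\mathbf E[R^k_{\mathrm{PAC}}]\le\rho\qquad\text{for all }k\ge1 .$$

Here $V^k_{\mathrm{DLP}}$ is the value of the DLP, $R^k_{\mathrm{PAC}}$ is the revenue of PAC, and $\rho$ does not depend on $k$. Their proof writes out each re-solved solution, couples PAC with two auxiliary policies, and estimates the first time at which the optimal basis may change.

Later proofs keep such a stopping time. The shortest that we know is due to Balseiro, Besbes, and Pizarro [1], who treat a broad discrete-time model with a re-solve in every period. They work with local properties of the fluid value function, identify the binding capacity per remaining period with a martingale up to an exit time, and estimate that time. Chen, Li, and Ye [5] combine an exit time with a dual decomposition of the loss, and they allow unknown arrival probabilities. Other work changes the policy and the benchmark to handle degenerate problems. See Bumpensanti and Wang [4] and Vera and Banerjee [9] for independent demand, and Li, Wang, and Zhang [7] for multinomial logit choice.

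In this paper we prove the Jasin–Kumar bound, in their model and for all predetermined schedules, without stopping the process. One correction to the statement is unavoidable: the exponent in their Theorem 5.3 must contain a constant that depends on the instance. Such constants appear in their own proof, and Proposition 4.1 shows that the statement fails as printed. Their bounded-loss theorems are unaffected.

The proof rests on two observations. First, every DLP solution plans to use no more capacity than remains. Hence, on every sample path and at every time, the capacity per unit of remaining time is *at least* its initial value minus a noise term of mean zero. Second, the DLP value is nondecreasing in capacity, so this lower bound is all that is needed. Nondegeneracy makes the value affine near the initial capacity, so small noise costs nothing in expectation. What remains is a tail estimate at a single time.

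The ingredients have precedents. The weighted noise term and its exponential moment bound come from [6], and the use of the value function in place of explicit solutions follows [1]. A one-sided capacity estimate underlies the $O(\sqrt k)$ bound of Bumpensanti and Wang [4, Proposition 3] for frequent re-solving without choice. Our contribution is to show that the one-sided estimate already yields the constant bound, provided that the linear term is kept with its sign. This removes the exit time, optional stopping, the maximal inequality, and the separate treatment of binding and nonbinding resources.

Section 2 gives the model, and §3 explains the idea for a single resource. Section 4 states the results and proves the general bound in full. Section 5 concludes. The calculation for specific schedules and the counterexample are in the appendices.

## 2. The model and the policy

**2.1. The setting.** The horizon is $[0,1]$. There are $m$ resources with capacity vector $C$, and finitely many customer types $q$, which arrive as independent Poisson processes with rates $\lambda_q$. Each of $n$ offers $j$ belongs to one type $q(j)$. Let $P_{qj}=1$ if $q=q(j)$, and $P_{qj}=0$ otherwise.

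Each presentation of offer $j$ consumes an independent copy of a random vector $A^j=(A_{ij})_{i\le m}$, where $0\le A_{ij}\le\xi_j$. It earns $r_j(A^j)$, which has finite mean $\bar r_j$. Put $\bar A=\mathbf E[A]$ and $\xi=\max_j\xi_j>0$. Vector inequalities are componentwise, $\mathbf e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm.

**2.2. The DLP.** For $b\ge0$, define

$$\mathbf{DLP}[b,\lambda]:\qquad V(b)=\max\{\bar r'x:\ \bar Ax\le b,\ Px\le\lambda,\ x\ge0\}.$$

The function $V$ is finite, nonnegative, and nondecreasing. Every optimal $x$ satisfies $\bar r_jx_j\ge0$ for each $j$, since setting a coordinate to zero preserves feasibility.

**Assumption 2.1 (Nondegeneracy).** *When written with slack variables, $\mathbf{DLP}[C,\lambda]$ has an optimal basis whose basic variables are all positive.*

This is implied by Assumption 2.1 of [6]. We do not need uniqueness of the optimum, which [6, footnote 3] already notes can be relaxed. Nor do we need their Assumption 2.2, that capacity is scarce.

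**2.3. Asymptotic setting.** The $k$th problem, $k=1,2,\dots$, has capacities $kC$ and arrival rates $k\lambda$. Its DLP value is $V^k_{\mathrm{DLP}}=kV(C)$. This bounds the optimal expected revenue from above, because the expected offer counts of a feasible policy are feasible for the DLP. Let $C^k(t)$ be the capacity left under PAC before any arrival at time $t<1$, and put

$$b(t)=\frac{C^k(t)}{k(1-t)},\qquad\text{so that } b(0)=C .$$

**2.4. The PAC heuristic.** A *schedule* is a deterministic sequence $0=t_0<t_1<\dots<t_M<t_{M+1}=1$, which may depend on $k$. For $l=0,\dots,M$, PAC acts as follows.

(i) At time $t_l$, it finds an optimal solution $x^l$ of $\mathbf{DLP}[b(t_l),\lambda]$. Ties are broken by any nonanticipating rule.

(ii) For a type-$q$ customer arriving at $t\in[t_l,t_{l+1})$, it *picks* at most one offer. Offer $j$ with $q(j)=q$ is picked with probability $x^l_j/\lambda_q$.

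(iii) It *presents* the picked offer $j$ if $C^k(t)\ge\xi_j\mathbf e$. Otherwise the customer is lost.

This is the policy of [6], with the program at time $t_l$ divided by $k(1-t_l)$. *Periodic* PAC with period $h>0$ re-solves at all multiples of $h$ in $(0,1)$. *Mid-point* PAC re-solves at $t_l=1-2^{-l}$ for $1\le l\le M=\lceil\log_2k\rceil$.

## 3. Special case: One resource and two fares

This section is informal, and the proofs do not rely on it. Suppose that two types each request one unit of a single resource, at fares $r_1>r_2>0$, and that $\lambda_1<C<\lambda_1+\lambda_2$. Then

$$V(b)=r_1\min\{b,\lambda_1\}+r_2\min\{(b-\lambda_1)^+,\lambda_2\},$$

and the DLP plans to sell at the scaled rate $\min\{b,\lambda_1+\lambda_2\}$.

Selling at exactly the rate $b$ would keep $b(t)$ constant. So $b(t)=C-X$, for a mean-zero noise term $X$, until the capacity constraint becomes slack or a picked offer cannot be presented. The usual analysis stops before this identity fails. But both kinds of failure leave *more* capacity than the identity predicts. Thus $b(t)\ge C-X$ always. Whenever $|X|$ is small, whatever happened earlier,

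$$V(b(t))\ge V(C-X)=V(C)-r_2X .$$

Under frequent re-solving, $X$ is typically of order at most $T^{-1/2}$, where $T=k(1-t)$. Bounding $r_2X$ by its absolute value and integrating over $T\le k$ would give $\sqrt k$. Taking its expectation gives zero instead. Only the rare event that $|X|$ is not small is left to pay for.

## 4. General results

The constants $\rho$ and $\hat\rho$ in our bounds depend only on the data of §2.1. In particular, they do not depend on $k$, $h$, or the schedule.

**4.1. Two schedules with bounded loss.** The next two results are Theorems 5.1 and 5.2 of [6].

**Theorem 4.1.** *Under Assumption 2.1, periodic PAC with period $h$ satisfies*

$$V^k_{\mathrm{DLP}}-\mathbf E[R^k_{\mathrm{PAC}}]\le\rho+\hat\rho\sqrt{kh}\qquad\text{for all }k\ge1 .$$

*In particular, with $M\ge1$ periodic re-solves the loss is at most $\rho+\hat\rho\sqrt{k/M}$, which is constant for $M=k$.*

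**Theorem 4.2.** *Under Assumption 2.1, mid-point PAC satisfies $V^k_{\mathrm{DLP}}-\mathbf E[R^k_{\mathrm{PAC}}]\le\rho$ for all $k\ge1$.*

**4.2. A bound for every schedule.** Both theorems follow from the main one. As in [6], define, for $t_l\le t<t_{l+1}$,

$$G(k,t)=(t-t_l)+\sum_{u=1}^{l}(t_u-t_{u-1})\frac{(1-t)^2}{(1-t_u)^2}.$$

**Theorem 4.3.** *Under Assumption 2.1 there is a constant $\kappa>0$, depending only on the data of §2.1, with the following property. For every $k\ge1$, every schedule, and every measurable $v$ with $0<v(k,t)\le1/\xi$,*

$$V^k_{\mathrm{DLP}}-\mathbf E[R^k_{\mathrm{PAC}}]\le kV(C)\int_0^1\min\{1,\,8mF_\kappa(k,t)\}\,dt,\tag{1}$$

*where*

$$F_\kappa(k,t)=\exp\big(kv(k,t)^2G(k,t)-\kappa\,kv(k,t)(1-t)\big).$$

**Corollary 4.1.** *Under Assumption 2.1, PAC with any schedule satisfies $V^k_{\mathrm{DLP}}-\mathbf E[R^k_{\mathrm{PAC}}]\le\rho+\hat\rho\sqrt k$ for all $k\ge1$.*

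This is Corollary 5.1 of [6]. Appendix A derives it, together with Theorems 4.1 and 4.2, from (1) by a single calculation.

Theorem 5.3 of [6] is printed with $\kappa=1$. It asserts that there are constants $\rho,\hat\rho,\rho'$ such that, for all schedules and all $0<v\le\min\{1,1/\xi\}$, the loss is at most

$$\rho+\hat\rho k\int_0^1\min\{1,\rho'F_1(k,t)\}\,dt.\tag{2}$$

The argument in their Appendix C.2 reaches the exponent $\varphi kv^2G-Qkv(1-t)/2$, where $\varphi$ and $Q$ depend on the instance. These two constants are missing from the statement. Rescaling $v$ absorbs the first, but they cannot both be dropped.

**Proposition 4.1.** *There is a single-resource instance satisfying all assumptions of [6], together with schedules and an admissible $v$, such that the loss of PAC against $V^k_{\mathrm{DLP}}$ is at least $k^{3/8-o(1)}$, while (2) is $O(\log^2k)$ for any fixed $\rho,\hat\rho,\rho'$.*

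Proposition 4.1 is proved in Appendix B and is not used elsewhere.

**4.3. Proof of Theorem 4.3.** There are four steps.

*Step 1. The value function near $C$.* This is textbook sensitivity analysis (see [2, Chapter 5]).

**Lemma 4.1.** *There are $\epsilon>0$ and $\pi\in\mathbb R^m$ such that $C\ge2\epsilon\mathbf e$ and $V(C-z)=V(C)-\pi'z$ whenever $\|z\|\le\epsilon$. Moreover, $|\pi'z|\le V(C)\|z\|/\epsilon$ for all $z$.*

*Proof.* Take the basis in Assumption 2.1. Its basic variables are affine in the right-hand side, and its reduced costs do not depend on the right-hand side. So for some $\epsilon>0$ the basis remains feasible, and hence optimal, at capacity $C-z$ for all $\|z\|\le2\epsilon$. This gives the affine formula. Feasibility at $z=2\epsilon\mathbf e$ gives $C\ge2\epsilon\mathbf e$, because $\bar A\ge0$. Finally, $V(C\pm z)\ge0$ gives $|\pi'z|\le V(C)$ when $\|z\|=\epsilon$, and the last claim follows by scaling. ∎

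We prove the theorem with

$$\kappa=\epsilon/\sigma,\qquad\text{where }\ \sigma=\max\Big\{1,\ \xi\big(\textstyle\sum_q\lambda_q\big)^{1/2}\Big\}.$$

*Step 2. A lower bound on capacity.* Fix $t\in[t_l,t_{l+1})$. Put $s_u=t_u$ for $u\le l$, and $s_{l+1}=t$. Then

$$G(k,t)=\sum_{u=1}^{l+1}(s_u-s_{u-1})\frac{(1-t)^2}{(1-s_u)^2}.\tag{3}$$

Draw a consumption vector for every picked offer, and discard it if the offer is not presented. This does not change the policy. For $1\le u\le l+1$, let $D_u$ be the sum of all vectors drawn during $[s_{u-1},s_u)$, including the discarded ones. Set $X_0=0$ and

$$\Delta_u=D_u-k(s_u-s_{u-1})\bar Ax^{u-1},\qquad X_u=X_{u-1}+\frac{\Delta_u}{k(1-s_u)} .$$

**Lemma 4.2.** *On every sample path, $b(s_u)\ge C-X_u$ for $0\le u\le l+1$.*

*Proof.* Consumption during $[s_{u-1},s_u)$ is at most $D_u$, and $\bar Ax^{u-1}\le b(s_{u-1})$. Hence

$$C^k(s_u)\ge k(1-s_{u-1})b(s_{u-1})-k(s_u-s_{u-1})b(s_{u-1})-\Delta_u=k(1-s_u)b(s_{u-1})-\Delta_u .$$

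Divide by $k(1-s_u)$ and iterate from $b(0)=C$. ∎

*Step 3. The size of the noise.* Write $v=v(k,t)$, $G=G(k,t)$, and $\theta=kv(1-t)/\sigma$.

**Lemma 4.3.** *For $0\le u\le l+1$, we have $\mathbf E[X_u]=0$ and $\mathbf E[e^{\theta\|X_u\|}]\le2m\,e^{kv^2G}$.*

*Proof.* Let $\mathcal F_{u-1}$ be the history up to and including the choice of $x^{u-1}$. Given $\mathcal F_{u-1}$, the picks of the offers $j$ during $[s_{u-1},s_u)$ are independent Poisson processes with rates $kx_j^{u-1}$. So $\Delta_u$ is conditionally a centered compound Poisson vector, which gives $\mathbf E[X_u]=0$. For each resource $i$ and each $|a|\le1/\xi$,

$$\log\mathbf E\big[e^{a\Delta_{u,i}}\,\big|\,\mathcal F_{u-1}\big]=k(s_u-s_{u-1})\sum_jx_j^{u-1}\,\mathbf E\big[e^{aA_{ij}}-1-aA_{ij}\big]\le k(s_u-s_{u-1})\sigma^2a^2 .$$

Here we used $e^y-1-y\le y^2$ for $|y|\le1$, and $\sum_jx^{u-1}_j\le\sum_q\lambda_q$.

Take $a=\pm\theta/(k(1-s_u))$, for which $|a|\le v\le1/\xi$. The right-hand side becomes $kv^2$ times the $u$th term of (3). Conditioning successively gives $\mathbf E[e^{\pm\theta X_{u,i}}]\le e^{kv^2G}$. Now sum over the $m$ resources and the two signs. ∎

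*Step 4. The revenue rate.* For $t\in[t_l,t_{l+1})$, define

$$g(t)=\sum_j\bar r_jx_j^l\,\mathbf 1\{C^k(t)\ge\xi_j\mathbf e\}\ \ge0 .$$

Picks of offer $j$ have intensity $kx^l_j$, the indicator is predictable, and each presented offer earns $\bar r_j$ on average given the past. The expected sum of a bounded predictable process over the points of a point process equals its expected integral against the intensity [3, Chapter II]. Therefore $\mathbf E[R^k_{\mathrm{PAC}}]=k\int_0^1\mathbf E[g(t)]\,dt$. Since $F_\kappa(k,t)=e^{kv^2G-\theta\epsilon}$, it suffices to show for our fixed $t$ that

$$V(C)-\mathbf E[g(t)]\le V(C)\min\{1,\ 8m\,e^{kv^2G-\theta\epsilon}\}.\tag{4}$$

The left-hand side is at most $V(C)$. This proves (4) when $\theta\epsilon<1$, because the minimum is then $1$. So let $\theta\epsilon\ge1$, and put $W=\max\{\|X_l\|,\|X_{l+1}\|\}$. We claim that on every sample path

$$g(t)\ge V(C)-\pi'X_l-2V(C)\,e^{\theta(W-\epsilon)}.\tag{5}$$

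Suppose that $W\le\epsilon$. Then $b(t)\ge C-X_{l+1}\ge\epsilon\mathbf e$, so each resource has at least $k(1-t)\epsilon=\theta\epsilon\sigma/v\ge\xi$ units left. All the indicators in $g(t)$ therefore equal one. By Lemma 4.2, the monotonicity of $V$, and Lemma 4.1,

$$g(t)=V(b(t_l))\ge V(C-X_l)=V(C)-\pi'X_l .$$

Suppose instead that $W>\epsilon$. Lemma 4.1 and $\theta\ge1/\epsilon$ give

$$V(C)-\pi'X_l\le2V(C)\,W/\epsilon\le2V(C)\,e^{W/\epsilon-1}\le2V(C)\,e^{\theta(W-\epsilon)} .$$

The right-hand side of (5) is then nonpositive, while $g(t)\ge0$. This proves (5).

Take expectations in (5). By Lemma 4.3, the linear term vanishes and $\mathbf E[e^{\theta W}]\le4m\,e^{kv^2G}$. This gives (4) and proves Theorem 4.3. ∎

## 5. Future research

Nondegeneracy entered only through Lemma 4.1. Lemmas 4.2 and 4.3 use the feasibility of the re-solved plans, but not their optimality. This suggests trying the same argument on policies that solve the DLP only approximately.

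We did use the fact that the schedule is deterministic, since this is what makes the weights $1/(1-s_u)$ nonrandom. We have not treated the separate result on endogenous re-solving times in [6, §6]. It would be interesting to know whether it has a similarly short proof.

## Appendix A. Proofs of Theorems 4.1 and 4.2 and Corollary 4.1

**Lemma A.1.** *Let Assumption 2.1 hold, and let $h>0$. If*

$$t_{l+1}-t_l\le(1-t_{l+1})+h\qquad\text{for }l=0,\dots,M,\tag{6}$$

*then $V^k_{\mathrm{DLP}}-\mathbf E[R^k_{\mathrm{PAC}}]\le\rho+\hat\rho\sqrt{kh}$.*

*Proof.* View (3) as the integral over $y\in[0,t)$ of the function that equals $(1-t)^2/(1-s_u)^2$ on $[s_{u-1},s_u)$. This function is at most $1$. For $y\in[s_{u-1},s_u)$, condition (6) gives

$$w:=1-y-h\le1-t_{u-1}-h\le2(1-t_u)\le2(1-s_u).$$

The values of $y$ with $w\le0$ form a set of length at most $h$. Hence

$$G(k,t)\le h+\int_0^\infty\min\Big\{1,\frac{4(1-t)^2}{w^2}\Big\}\,dw=h+4(1-t).\tag{7}$$

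Put $T=k(1-t)$ and $H=1+kh$, and choose $v=1/(\xi\sqrt{H+T})$. Then $kv^2G\le4/\xi^2$. With $c=\kappa/(\sqrt2\,\xi)$, the inequality $H+T\le2\max\{H,T\}$ gives

$$F_\kappa(k,t)\le e^{4/\xi^2}\big(e^{-cT/\sqrt H}+e^{-c\sqrt T}\big).$$

Insert this in (1) and integrate over $T>0$. The loss is at most $8mV(C)e^{4/\xi^2}(\sqrt H/c+2/c^2)$. Since $\sqrt H\le1+\sqrt{kh}$, the lemma follows. ∎

A periodic schedule satisfies (6) with $h$ equal to its period, and it has $Mh<1$. This proves Theorem 4.1. The mid-point schedule has $t_{l+1}-t_l=1-t_{l+1}$ for $l<M$, and its last interval has length at most $1/k$. So it satisfies (6) with $h=1/k$, which proves Theorem 4.2. Every schedule satisfies (6) with $h=1$, which proves Corollary 4.1.

## Appendix B. Proof of Proposition 4.1

Take one resource, one type, and one offer, which consumes one unit and earns one unit of revenue. Let $C=1$ and $\lambda=5/4$, and fix any $\xi\ge1$. The DLP has the unique nondegenerate solution $x=1$. Without the capacity constraint the solution would be $5/4>C$. So both assumptions of [6] hold.

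For large $k$, put $L=\log k$ and $S=2\sqrt{kL}$. Re-solve first at $t_1=1-S/k$, and every $1/k$ time units after that.

*Step 1. The expression (2) is $O(\log^2k)$.* Let $T=k(1-t)$. The first term of (3) contributes at most $kT^2/S^2=T^2/(4L)$ to $kG$. All later intervals satisfy (6) with $h=1/k$, so the calculation leading to (7) bounds their contribution by $1+4T$. Thus

$$kG\le T^2/(4L)+1+4T .$$

For $T\ge L^2$, take $v=2L/T$, which is at most $1/\xi\le1$ for large $k$. Then

$$\log F_1(k,t)=kv^2G-vT\le L+\frac{4L^2(1+4T)}{T^2}-2L\le20-L .$$

For $T<L^2$, take $v=1/\xi$ and bound the minimum in (2) by $1$. It follows that (2) is at most $\rho+\hat\rho(L^2+\rho'e^{20})$.

*Step 2. The loss is at least $k^{3/8-o(1)}$.* Let $N$ be the number of picks before $t_1$ plus the number of arrivals from $t_1$ on. It is Poisson with mean

$$\mu=(k-S)+\tfrac54S=k+\tfrac12\sqrt{kL}.$$

Revenue is at most $\min\{k,N\}$, and $V^k_{\mathrm{DLP}}=k$. So the loss is at least $\mathbf E[(k-N)^+]$.

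We use $i!\le e\sqrt i\,(i/e)^i$, and $\log(1+y)\ge y-y^2/2$ for $y\ge0$. Uniformly over the integers $i\in[k-2\sqrt k,\ k-\sqrt k]$, these give

$$\mathbf P(N=i)\ge\frac1{e\sqrt i}\exp\Big(-\frac{(\mu-i)^2}{2i}\Big)=k^{-1/2-1/8-o(1)} .$$

There are at least $\sqrt k-1$ such integers, and each has $k-i\ge\sqrt k$. Hence $\mathbf E[(k-N)^+]\ge k^{3/8-o(1)}$. ∎

## References

[1] Balseiro, S. R., O. Besbes, D. Pizarro. 2024. Survey of dynamic resource-constrained reward collection problems: Unified model and analysis. *Oper. Res.* **72**(5) 2168–2189.

[2] Bertsimas, D., J. N. Tsitsiklis. 1997. *Introduction to Linear Optimization.* Athena Scientific, Belmont, MA.

[3] Brémaud, P. 1981. *Point Processes and Queues: Martingale Dynamics.* Springer, New York.

[4] Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* **66**(7) 2993–3009. Numbering follows arXiv:1802.06192.

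[5] Chen, G., X. Li, Y. Ye. 2024. An improved analysis of LP-based control for revenue management. *Oper. Res.* **72**(3) 1124–1138. arXiv:2101.11092.

[6] Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* **37**(2) 313–345.

[7] Li, G., Z. Wang, J. Zhang. 2026. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

[8] Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* **33**(2) 257–282.

[9] Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* **67**(3) 1368–1391.
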